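\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip,natbib,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\operatorname{E}}
\def\sign{\operatorname{sign}}
\def\R{\mathbb R}
\def\I{\mathbb I}
\def\calS{\mathcal S}
\def\calL{\mathcal L}
\def\calF{\mathcal F}
\def\be{\bm e}

\title{Error Bounds for Image Response Regression\\ via a Single Comparison Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating how covariate effects vary across an image is a basic task in neuroimaging. Zhang, Li, Sripada and Kang fit these effects by deep neural networks and bound the resulting error for piecewise smooth effects. We give an elementary, self-contained proof of their bound. One idea is to compare the fit with a single deterministic network through Pythagoras' theorem, which makes empirical process theory unnecessary. The other is a change of variables, after which one logistic unit represents a whole Taylor term together with the indicator of a polytope. For the same estimator, the proof removes the logarithmic factor and one of the three terms of the bound. It allows the number of voxels to grow exponentially in the number of subjects. We show that the printed bound can fail when there is no growth restriction, and that it holds without one under an inverse moment condition satisfied by Gaussian data. We also make explicit the other regularity conditions that we use.
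\end{abstract}

\section{Introduction}

Many imaging studies ask where, and how strongly, a brain image depends on variables such as age or diagnosis. In image response regression, the answer is a vector $\beta$ of coefficient functions on the image domain. \citet{zhang} estimate $\beta$ by a neural network $\tilde\beta$ whose input is the spatial location. Their main result, Theorem~1 of that article, states that
\begin{equation}\label{eq:original}
\E\Big\{\frac1V\sum_{v=1}^V\|\tilde\beta(s_v)-\beta(s_v)\|^2\Big\}
\le c\Big\{\log(NV)^3\Big(\frac{M}{NV}+M^{-2P/D}\Big)+\frac1N\Big\}
\end{equation}
for large $N$ and $V$. Here $N$ counts subjects, $V$ counts voxels, $M$ is the network width, $P$ is the smoothness and $D$ is the dimension of the image.

A proof of \eqref{eq:original} faces three difficulties. First, the estimator is selected from a large nonconvex class. Second, a function with jumps must be approximated within a prescribed architecture, using weights of polynomial size. Third, the loss is weighted by variance estimates that come from the same data.

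The first relevant line of research bounds the risk of a network estimator by an approximation error plus an entropy term \citep{kohler,bauer,schmidt}. \citet{zhang} build on this theory and adapt the architecture of \citet{bauer}, which is the work closest to ours. There, local Taylor polynomials are decomposed into ridge polynomials, reproduced by combinations of sigmoids, and cut off by a second layer. Exceptional sets near the cuts are tracked through the compositions, and a covering number argument finishes the proof. We have not seen the supplement that contains the proofs of \citet{zhang}, so our comparison is with this route. We know of no simpler proof of \eqref{eq:original}.

A second line assembles networks with smooth activations from subnetworks for monomials, products and indicators; see \citet{langer}, \citet{deryck} and, recently, \citet{liu}. These results concern other architectures. A third, older line uses the fact that the left tail of the logistic function is nearly exponential. \citet{ritter} approximates functions by exponential sums in this way, and \citet{goebbels} extends the argument to higher smoothness. Both use one hidden layer and global polynomials of growing degree.

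In this article, we shorten both halves of the proof. On the statistical side, the term $1/N$ in \eqref{eq:original} is already the risk of voxelwise least squares. Up to the penalty, $\tilde\beta$ is a network closest to that estimator. The triangle inequality therefore suffices, and the size of the class plays no role. On the approximation side, we combine Ritter's exponential with the second-layer cutoff of \citet{kohler} and \citet{bauer}. We take Taylor expansions in the variables $\exp\{\phi(t_j)\}$, where $\phi$ is the logistic function. A monomial times the indicator of a polytope is then, to high accuracy, one unit with explicit weights. No ridge decomposition, multiplication subnetwork or exceptional set is needed.

The outcome is the bound $c(M^{-2P/D}+1/N)$, which is stronger than \eqref{eq:original}, for all $V\le e^{\kappa N}$. We also clarify the scope of \eqref{eq:original}. Read literally, with no relation between $N$ and $V$, it is false. Section~\ref{sec:conditions} lists every condition that we make explicit or add.

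Section~\ref{sec:model} recalls the estimator, and Section~\ref{sec:theory} states the error bounds. Section~\ref{sec:sensitivity} examines the conditions, and Section~\ref{sec:discussion} is a short discussion. The proofs follow in the Supplementary Materials, where Sections~\ref{app:approx} and~\ref{app:main} contain the whole proof of the main theorem.

\section{Model and Estimation}\label{sec:model}

This section recalls the model of \citet{zhang} and then their estimator of the main effects.

\subsection{Spatially varying coefficient model}

At fixed voxels $s_1,\dots,s_V$ in a compact set $\calS\subset\R^D$, we observe
\[
y_i(s_v)=x_i^\top\beta(s_v)+\alpha_i(s_v)+\epsilon_i(s_v),\qquad i=1,\dots,N,
\]
with covariates $x_i\in\R^J$. The individual deviations $\alpha_i$ are deterministic. The errors $\epsilon_i(s_v)$ are independent, with mean zero and variance $\sigma^2(s_v)$.

For a function $f$ on $\calS$, write $f_v=f(s_v)$ and $\|f\|_V^2=V^{-1}\sum_v\|f_v\|^2$, where $\|\cdot\|$ is the Euclidean norm. Stacking the subjects gives $y_v=X\beta_v+\be_v$, with $X\in\R^{N\times J}$ and $\be_v=\alpha_v+\epsilon_v\in\R^N$.

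\subsection{Estimation procedure}

Let $H$ be the orthogonal projection onto the column space of $X$, and let $\tilde\sigma_v^2=N^{-1}\|(I-H)y_v\|^2$. The estimator $\tilde\beta$ minimizes
\[
\calL(f)=\sum_{v=1}^V\big\{\tilde\sigma_v^{-2}\|y_v-Xf_v\|^2+\lambda\|f_v\|_1\big\}
\]
over vectors $f$ of $J$ networks. Its thresholded version is $\hat\beta_j=\tilde\beta_j\,\I\{|\tilde\beta_j|>\eta_j\}$, $j=1,\dots,J$.

\section{Theory}\label{sec:theory}

We describe the function classes, then the conditions, and then the results. Throughout, $c$ is a positive constant that may change from line to line. It may depend on the model and the constants in the assumptions, but not on $N$, $V$ or $M$. We put $d=\min(D,D')$, with $D'$ the order defined below.

\subsection{Function class}

\begin{definition}[H\"older smoothness]
Let $P>0$ and $P'=\lceil P\rceil-1$. A function is $P$-smooth if it is $P'$ times continuously differentiable and its derivatives of order $P'$ are $(P-P')$-H\"older on every bounded set.
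\end{definition}

\begin{definition}[Smooth and piecewise models]\label{def:model}
Fix $P$, an order $D'$, and integers $K',Q\ge1$. A smooth model of depth $0$ is a function $g(As)$, with $A\in\R^{D'\times D}$ and $g$ $P$-smooth. A smooth model of depth $L'>0$ is a function
\[
\sum_{k=1}^{K'}g_k\big(h_{k,1}(s),\dots,h_{k,D'}(s)\big),
\]
where the outer functions $g_k$ are $P$-smooth and the $h_{k,j}$ are smooth models of depth $L'-1$. A piecewise model is obtained by multiplying $g(As)$, or each of the $K'$ summands, by the indicator of its own polytope. A polytope is an intersection of $Q$ open or closed half-spaces of $\R^D$.
\end{definition}

\begin{definition}[Networks]
Let $\phi(t)=1/(1+e^{-t})$. A network of depth $0$ and width $M$ is a function
\[
u\mapsto \xi_0+\sum_{m=1}^M\xi_m\,\phi\Big(\xi_{m,0}+\sum_{b=1}^{4D'+Q}\xi_{m,b}\,\phi\{\ell_{m,b}(u)\}\Big),
\]
with affine functions $\ell_{m,b}$. We call the $M$ summands \emph{units}. A network of depth $L'>0$ is a function $\sum_{k=1}^{K'}G_k(F_{k,1},\dots,F_{k,D'})$, where the $G_k$ are networks of depth $0$ and the $F_{k,j}$ are networks of depth $L'-1$, all of width $M$. The weights are the $\xi$'s and the coefficients of the affine functions.
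\end{definition}

These are the classes of \citet{zhang}, except that we ask for smoothness only on bounded sets.

\subsection{Regularity conditions}\label{sec:conditions}

\begin{assumption}\label{a:smooth}
Each $\beta_j$ is a piecewise model of depth $L'$, whose outer functions at all positive depths are Lipschitz on bounded sets. Moreover, $|\alpha_i|\le C$ and $\sigma^2\ge\sigma_0^2>0$ on $\calS$.
\end{assumption}

\begin{assumption}\label{a:cov}
The $x_i$ are i.i.d.\ and independent of the errors, with mean zero, nonsingular covariance and finite fourth moment. For some $c_1,c_2>0$ and all $i,v$, $\E\exp[c_1\{x_i^\top\beta(s_v)+\epsilon_i(s_v)\}^2]\le c_2$.
\end{assumption}

These are Assumptions 1 and 2 of \citet{zhang}, without the smoothness of $\alpha_i$ and $\sigma^2$, and with the following points made explicit.
\begin{itemize}
\item The covariance must be nonsingular for their estimator, which uses $(X^\top X)^{-1}$, to exist.
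\item We read their model as making the errors independent of the covariates, their common constant $C$ as bounding the $\alpha_i$, and their condition $\sigma^2>0$ as uniform on $\calS$. The last reading is automatic for a continuous positive $\sigma^2$. We do not treat variances with infimum zero.
\item The Lipschitz condition, also imposed by \citet{bauer}, is automatic if $P\ge1$ or $L'=0$. Proposition~\ref{prop:false}(b) shows that it cannot be dropped in general.
\end{itemize}

\begin{assumption}\label{a:net}
Call a vector $f$ of $J$ networks of depth $L'$ and width $M$ \emph{admissible} if its weights are at most $(NV)^{c_3}$ in absolute value and $\sup_{\calS}\|f\|^2<c_4\log(NV)$. Here $c_3$ is a sufficiently large constant and $c_4>0$. The estimator $\tilde\beta$ is admissible and, whenever $\calL$ is defined, $\calL(\tilde\beta)\le\calL(f)+V$ for all admissible $f$. The penalty satisfies $0\le\lambda\le c_5$.
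\end{assumption}

\begin{assumption}\label{a:grid}
The voxels belong to a regular axis-parallel grid with spacings at least $(NV)^{-c_6}$.
\end{assumption}

Assumption~\ref{a:net} covers Assumptions 3 and 4 of \citet{zhang}, with the unspecified exponent in the weight bound taken large, as in \citet{bauer}. It applies whether the logarithmic bound is a constraint in the minimization or a property of the minimizer. It also permits inexact minimization and a larger penalty. Requiring nonzero weights, or a strict weight bound, changes nothing by continuity.

Assumption~\ref{a:grid} formalizes their description of voxels as grid points, and enters only through Lemma~\ref{lem:grid}. Some such condition is needed. For $M\le NV$, the networks are $(NV)^c$-Lipschitz, so they cannot fit a jump if the voxels lie on its two sides within distance $e^{-NV}$ of it.

\subsection{Error bounds and consistency}

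We begin with the estimator before thresholding.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:grid}, there are constants $c,\kappa>0$ such that, for all sufficiently large $N$, all $V\le e^{\kappa N}$ and all $M\ge1$,
\[
\E\|\tilde\beta-\beta\|_V^2\le c\Big(M^{-2P/d}+\frac1N\Big).
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The first term is the squared approximation error, and it improves on $M^{-2P/D}$ when $D'<D$. The second is the risk of voxelwise least squares. Neither increases with $M$, so every width $M\ge N^{d/(2P)}$ gives the rate $1/N$.

Next, we pass to the thresholded estimator.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, suppose the nonzero values of each $|\beta_j|$ are at least $c_7$, and $0<\eta\le\eta_j\le c_7/2$ for all $j$. Then
\[
\E\|\hat\beta-\beta\|_V^2+\eta^2\,\E\Big\{\frac1V\sum_{v=1}^V\|\sign(\hat\beta_v)-\sign(\beta_v)\|_0\Big\}\le c\Big(M^{-2P/d}+\frac1N\Big).
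\]
\end{corollary}

This sharpens the estimation bound in Theorem~2(a) of \citet{zhang}. Their thresholds satisfy $\eta^{-1}\le c\log M$, so it also gives their sign bound, Theorem~2(b), when $M$ is at most a power of $N$.

\section{Sensitivity Analysis}\label{sec:sensitivity}

We now ask how far the conditions can be relaxed. Theorem~\ref{thm:main} does not rely on this section. First, inverse moments can replace the restriction on $V$. Let $\mu$ be the smallest eigenvalue of $X^\top X/N$.

\begin{proposition}\label{prop:allV}
Suppose Assumptions~\ref{a:smooth}--\ref{a:grid} hold and $\E\mu^{-8}+\max_v\E\tilde\sigma_v^{-8}\le c$ for large $N$, as is the case for Gaussian covariates and errors. Then, for large $N$ and all $V$ and $M$,
\[
\E\|\tilde\beta-\beta\|_V^2\le c\Big\{\frac{M\log(NV)^2}{NV}+M^{-2P/d}+\frac1N\Big\}.
\]
\end{proposition}

This again implies \eqref{eq:original}. Second, neither the restriction on $V$ nor the Lipschitz condition can simply be deleted.

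\begin{proposition}\label{prop:false}
\begin{enumerate}[(a)]
\item There is a fixed model satisfying Assumptions~\ref{a:smooth}, \ref{a:cov} and~\ref{a:grid}, with $\beta=\alpha_i=0$ and bounded covariates and errors, in which every estimator satisfying Assumption~\ref{a:net} with $M=\lceil\sqrt V\,\rceil$ has
\[
\liminf_{V\to\infty}\E\|\tilde\beta-\beta\|_V^2\ge1/72\qquad\text{for every }N\ge2.
\]
\item Let $P<1$ and $L'=1$. Without the Lipschitz condition, \eqref{eq:original} does not hold uniformly over models with bounded H\"older norms, even when $N=V^2$.
\end{enumerate}
\end{proposition}

In (a), the right side of \eqref{eq:original} tends to $c/N$, so no constant makes the unrestricted statement true. The exponential range in Theorem~\ref{thm:main} is also the right one in general. Suppose $J=1$, $\alpha_i=0$, and both covariates and errors take the values $-1$ and $2$ with probabilities $2/3$ and $1/3$. Given $X$, each voxel has $\epsilon_v=X$, and hence $\tilde\sigma_v=0$, with probability at least $3^{-N}$. At $V=4^N$, the criterion $\calL$ is therefore undefined with probability tending to one.

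\section{Discussion}\label{sec:discussion}

We have derived the main effect bound of \citet{zhang} from one explicit network and one comparison of losses. The statistical step uses only that the class is bounded and contains a good approximation to $\beta$, so it applies to other architectures as well. The approximation step uses the exponential tail of the logistic function.

The proof also shows that \eqref{eq:original} certifies no gain over voxelwise least squares. Explaining the gain seen in the simulations of \citet{zhang} would require separating the contributions of $\alpha_i$ and $\epsilon_i$ to the constant in front of $1/N$. We have not treated that question, the estimators of $\alpha_i$ and $\sigma^2$, or the convergence of stochastic gradient descent.

\appendix
\section*{Supplementary Materials}

\section{The comparison network}\label{app:approx}

We need accuracy only at the voxels. The first lemma keeps them away from the faces of the polytopes. Its proof is the classical bound on threshold weights \citep{muroga}. We assume $N\ge2$.

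\begin{lemma}\label{lem:grid}
For every half-space, there is an affine function with coefficients at most $(NV)^c$ in absolute value that is at most $-1$ at the voxels in the half-space and at least $1$ at the other voxels.
\end{lemma}

\begin{proof}
Use grid coordinates with origin $s_1$, so that the voxels are integer vectors with entries bounded by $(NV)^c$. The requirements form a system $Bw\ge\bm1$ in $D+1$ unknowns, where $B$ has integer entries with the same bound. The system is feasible because there are finitely many voxels. A nonempty polyhedron $\{Bw\ge\bm1\}$ contains a nonempty affine space $\{B'w=\bm1\}$, where $B'$ consists of some rows of $B$; any minimal face has this form \citep[Theorem~8.4]{schrijver}. Choose a nonsingular submatrix of $B'$ of maximal order and set the other unknowns to zero. Its determinant is a nonzero integer, so Cramer's rule gives a solution bounded by a power of $NV$. Returning to the original coordinates costs another such power.
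\end{proof}

The next lemma is the core of the construction. One unit computes an exponential and switches it off outside a polytope.

\begin{lemma}\label{lem:unit}
For $T\ge1$, $z\in[0,P]$ and $l_1,\dots,l_r\in\R$, let
\[
U=T\,\phi\Big(z-\log T-T\sum_{q=1}^r\phi(Tl_q)\Big).
\]
Then $0\le U\le e^P$. If some $l_q\ge0$, then $U\le e^P/T$. If all $l_q\le-1$, then $|U-e^z|\le(r+1)e^{2P}/T$.
\end{lemma}

\begin{proof}
Put $a=T\sum_q\phi(Tl_q)$ and $y=e^{z-a}\le e^P$. Then $U=y/(1+y/T)$, so $0\le y-U\le e^{2P}/T$. If some $l_q\ge0$, then $e^{-a}\le e^{-T/2}\le1/T$. If all $l_q\le-1$, then $a\le rTe^{-T}\le r/T$, so $0\le e^z-y\le e^Pr/T$.
\end{proof}

\begin{lemma}\label{lem:shallow}
Fix a $P$-smooth $g:\R^d\to\R$, a matrix $A\in\R^{d\times p}$ and $R>0$. Let $u_1,\dots,u_V\in\R^p$ satisfy $\|Au_v\|_\infty\le R$. Let $\ell_1,\dots,\ell_Q$ be affine functions with coefficients bounded by $\Lambda$ and with $|\ell_q(u_v)|\ge1$ for all $q,v$. Put $\chi_v=\I\{\max_q\ell_q(u_v)<0\}$. For every integer $n\ge1$, there is a network $F$ of depth $0$, with width at most $cn^d$ and weights bounded by $cn^{d+P}(nV+\Lambda)$, such that
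\[
\sup_{\R^p}|F|\le c,\qquad \max_v|F(u_v)-g(Au_v)\chi_v|\le cn^{-P}.
\]
The constant $c$ depends only on $g,A,R,P,Q$.
\end{lemma}

\begin{proof}
\emph{Boxes.} For $m=-n-1,\dots,n$, the coordinates of the points $Au_v$ cut $[mR/n,(m+1)R/n]$ into at most $dV+1$ pieces. Let $b_m$ be the midpoint of a longest piece. Its distance from each of these coordinates is at least $\theta=R/\{2n(dV+1)\}$. Cutting every axis at the $b_m$ gives $(2n+1)^d$ disjoint open boxes $\Pi\subset[-2R,2R]^d$ with sides at most $2R/n$, and each $Au_v$ lies in one of them. The condition $Au\in\Pi$ says that $2d$ affine functions of the form $\pm\{(Au)_j-b_m\}/\theta$ are negative. Each of these has absolute value at least $1$ at every $u_v$.

\emph{Taylor expansion.} The map $t\mapsto e^{\phi(t)}$ is a smooth diffeomorphism from $\R$ onto $(1,e)$. So $g(t_1,\dots,t_d)$, as a function of the variables $e^{\phi(t_j)}$, is $P$-smooth on the image of $[-2R,2R]^d$. Taylor's theorem in these variables gives coefficients $|a_{\Pi,k}|\le c$, indexed by multi-indices $k$ with $|k|\le P'$, such that
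\begin{equation}\label{eq:taylor}
\Big|g(t)-\sum_{|k|\le P'}a_{\Pi,k}\,e^{z_k(t)}\Big|\le cn^{-P}\quad\text{for }t\in\Pi,
\qquad z_k(t)=\sum_{j=1}^dk_j\phi(t_j)\in[0,P].
\end{equation}

\emph{The network.} Let $T=n^{d+P}$. Define $U_{\Pi,k}(u)$ as in Lemma~\ref{lem:unit}, with $z=z_k(Au)$ and with the $l_q$ equal to the values at $u$ of $\ell_1,\dots,\ell_Q$ and of the $2d$ functions that define $\Pi$. This is one unit with $3d+Q\le4D'+Q$ inner nodes. Hence
\[
F=\sum_{\Pi}\sum_{|k|\le P'}a_{\Pi,k}U_{\Pi,k}
\]
has the stated width and weights. For any $u$, at most one box contains $Au$, so Lemma~\ref{lem:unit} gives $|F(u)|\le c+cn^d/T\le c$. By the same lemma, $U_{\Pi,k}(u_v)$ is within $c/T$ of $e^{z_k(Au_v)}\I\{Au_v\in\Pi\}\chi_v$. These errors add up to at most $cn^d/T=cn^{-P}$, and \eqref{eq:taylor} completes the proof.
\end{proof}

\begin{lemma}\label{lem:deep}
Let $h$ be a piecewise model of depth $L'$ as in Assumption~\ref{a:smooth}. For every integer $n\ge1$, there is a network $F$ of depth $L'$, with width at most $cn^d$ and weights bounded by $(nNV)^c$, such that $\sup|F|\le c$ and $\max_v|F(s_v)-h(s_v)|\le cn^{-P}$. The constant $c$ does not depend on $n$.
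\end{lemma}

\begin{proof}
We may assume $D'\le D$, so that $d=D'$. Indeed, each summand of $h$ is $G\,\I_\Omega$ with $G$ $P$-smooth on $\R^D$, by the chain rule if $P>1$ and by the Lipschitz condition if $P\le1$. Placing $G$ at depth $0$ and passing it upward by $t\mapsto t_1$ represents $h$ as a model of order $D$. If $D'>D$, a network of order $D$ is one of order $D'$ with some zero weights.

We use induction on $L'$. For $L'=0$, combine Lemmas~\ref{lem:grid} and~\ref{lem:shallow}. For $L'>0$, it suffices to treat one summand $g(h_1,\dots,h_d)\I_\Omega$. Choose a constant $b$ with $h_1+b\ge4$ on $\calS$. The functions $(h_j+b)\I_\Omega$ are piecewise models of depth $L'-1$. Let $F_1,\dots,F_d$ be their networks. We may assume that their errors are at most $1$, since for bounded $n$ the zero network proves the lemma.

The points $u_v=(F_1(s_v),\dots,F_d(s_v))$ are bounded by a constant. Their first coordinate is at least $3$ if $s_v\in\Omega$, and at most $1$ otherwise. Apply Lemma~\ref{lem:shallow} to these points and the function $g(\cdot-b\bm1)$, with $A=I$ and with every $\ell_q(u)$ equal to $2$ minus the first coordinate of $u$. Then $\chi_v=\I_\Omega(s_v)$. Since $g$ is Lipschitz, $g(u_v-b\bm1)$ is within $cn^{-P}$ of $g(h_1(s_v),\dots,h_d(s_v))$ when $s_v\in\Omega$. The resulting network, composed with $(F_1,\dots,F_d)$, therefore approximates the summand as required.
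\end{proof}

Write $\rho=M^{-2P/d}+N^{-1}$. Apply Lemma~\ref{lem:deep} to each $\beta_j$, with the largest $n\le N^{1/(2P)}$ for which the width bound $cn^d$ is at most $M$. If there is no such $n$, then $M$ is bounded and we use the zero network. After padding with zero units, we obtain a deterministic $f^*$ with
\begin{equation}\label{eq:comparison}
\sup_{\calS}\|f^*\|\le c,\qquad \max_v\|f^*_v-\beta_v\|^2\le c\rho.
\end{equation}
Its weights are bounded by a fixed power of $NV$. We take $c_3$ to be at least this exponent, so that $f^*$ is admissible for large $N$.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}\label{app:main}

\begin{lemma}\label{lem:event}
There are constants $\tau,\kappa\in(0,1)$ such that, for large $N$ and every $v$,
\[
\Pr(\mu<\tau)\le e^{-2\kappa N},\qquad \Pr(\|\be_v\|^2>N/\tau)\le e^{-2N},\qquad \Pr(\tilde\sigma_v^2<\tau)\le e^{-2\kappa N}.
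\]
\end{lemma}

\begin{proof}
Choose $R$ such that $\E[x_1x_1^\top\I\{\|x_1\|\le R\}]$ is positive definite. Hoeffding's inequality, applied to the $J^2$ entries of $\sum_ix_ix_i^\top\I\{\|x_i\|\le R\}\preceq X^\top X$, gives the first bound.

Jensen's inequality over $x_i$ in Assumption~\ref{a:cov} gives $\E\exp\{c_1\epsilon_i(s_v)^2\}\le c_2$. Hence $\Pr(\|\epsilon_v\|^2>KN)\le(c_2e^{-c_1K})^N$. Taking $K$ large and using $|\alpha_i|\le C$ gives the second bound.

For the third, condition on $X$ and form $m=\lfloor N/(J+1)\rfloor$ disjoint groups of $J+1$ subjects. Each group supports a unit vector $a_l\in\R^N$ orthogonal to the $J$ columns of $X$. The variables $Z_l=a_l^\top\be_v$ are independent, with $\E Z_l^2\ge\sigma_0^2$ and $\E Z_l^4\le m_4$ for a constant $m_4$. Bessel's inequality gives $N\tilde\sigma_v^2\ge\sum_lZ_l^2$. With $t=\sigma_0^2/m_4$,
\[
\E e^{-tZ_l^2}\le1-t\sigma_0^2+t^2m_4/2\le e^{-t\sigma_0^2/2}.
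\]
Markov's inequality now gives $\Pr(\sum_lZ_l^2\le m\sigma_0^2/4)\le e^{-mt\sigma_0^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta=\tilde\beta-\beta$, $\delta=f^*-\beta$ and $w_v=\tilde\sigma_v^{-2}$. By Pythagoras' theorem, for every $a\in\R^J$,
\[
\|y_v-X(\beta_v+a)\|^2=\|(I-H)\be_v\|^2+\|H\be_v-Xa\|^2.
\]
The penalty is nonnegative, and it is at most $cV$ at $f^*$. So $\calL(\tilde\beta)\le\calL(f^*)+V$ yields
\[
\sum_vw_v\|H\be_v-X\Delta_v\|^2\le\sum_vw_v\|H\be_v-X\delta_v\|^2+cV.
\]
Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice, we get
\begin{equation}\label{eq:basic}
\sum_vw_v\|X\Delta_v\|^2\le\sum_vw_v\big(6\|H\be_v\|^2+4\|X\delta_v\|^2\big)+cV.
\end{equation}
If $\mu>0$, we also have
\begin{equation}\label{eq:eigen}
\|X\Delta_v\|^2\ge\mu N\|\Delta_v\|^2,\qquad \|H\be_v\|^2\le\|X^\top\be_v\|^2/(\mu N).
\end{equation}

Let $\mathcal E$ be the event that none of the $2V+1$ events in Lemma~\ref{lem:event} occurs. On $\mathcal E$ we have $\mu\ge\tau$ and, since $N\tilde\sigma_v^2\le\|\be_v\|^2$, also $\tau\le w_v\le1/\tau$. Thus
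\[
N\|\Delta\|_V^2\,\I_{\mathcal E}\le\frac cV\sum_v\Big(\frac{\|X^\top\be_v\|^2}{N}+\|X\delta_v\|^2+1\Big).
\]
The vector $X^\top\be_v$ is a sum of $N$ independent centered vectors with bounded second moments, so $\E\|X^\top\be_v\|^2\le cN$. By \eqref{eq:comparison}, $\E\|X\delta_v\|^2\le cN\rho$. Therefore $\E(\|\Delta\|_V^2\I_{\mathcal E})\le c\rho$.

Finally, $V\le e^{\kappa N}$ gives $\Pr(\mathcal E^c)\le3e^{-\kappa N}$, and admissibility gives $\|\Delta\|_V^2\le c\log(NV)\le cN$. The complement of $\mathcal E$ contributes at most $cNe^{-\kappa N}\le c/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Fix a voxel and a coordinate $j$. If $\hat\beta_j=0\ne\beta_j$, then $|\tilde\beta_j-\beta_j|\ge|\beta_j|-\eta_j\ge|\beta_j|/2$. In all other cases thresholding does not increase the error. So $|\hat\beta_j-\beta_j|\le2|\tilde\beta_j-\beta_j|$. A wrong sign forces $|\tilde\beta_j-\beta_j|\ge\min(\eta_j,c_7-\eta_j)\ge\eta$. The left side of the claim is thus at most $5\E\|\tilde\beta-\beta\|_V^2$.
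\end{proof}

\section{Proofs for Section~\ref{sec:sensitivity}}

Only this section uses a covering argument, which is the standard one. Let $M\le NV$. A network has at most $cM$ weights, and its values on $\calS$ are $(NV)^c$-Lipschitz in the weights, because $\phi$ is bounded and Lipschitz and the depth is fixed. Partition the weight space into cubes of side $(NV)^{-c}$, and pick one admissible $f$ from each cube that contains one. This gives a deterministic set $\calF$, with $\log|\calF|\le cM\log(NV)$, that approximates every admissible $f$ on $\calS$ to within $1/(NV)$.

\begin{proof}[Proof of Proposition~\ref{prop:allV}]
For $M>NV$, the claim follows from admissibility, so let $M\le NV$. By \eqref{eq:basic} and \eqref{eq:eigen},
\[
N\sum_vw_v\|\Delta_v\|^2\le c\sum_v\Big(\frac{w_v\|X^\top\be_v\|^2}{\mu^2N}+\frac{w_v\|X\delta_v\|^2}{\mu}+\frac1\mu\Big).
\]
The fourth moments give $\E\|X^\top\be_v\|^4\le cN^2$ and $\E\|X\delta_v\|^4\le cN^2\rho^2$. By the Cauchy--Schwarz inequality and the inverse moments, $\E\sum_vw_v\|\Delta_v\|^2\le cV\rho$.

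Call $v$ good if $\|\be_v\|^2\le N/\tau$, and bad otherwise. Good voxels have $w_v\ge\tau$, so $\E\sum_{\rm good}\|\Delta_v\|^2\le cV\rho$. Voxels are bad independently, with probabilities $p_v\le e^{-2N}$. For $f\in\calF$, put $a_v=\|f_v-\beta_v\|^2/B$, where $B=c\log(NV)$ is chosen so that $a_v\le1$ for all $f$ and $v$. Let $W_f=N\sum_{\rm bad}a_v-\sum_{\rm good}a_v$. Then
\[
\E e^{W_f}=\prod_v\big\{p_ve^{Na_v}+(1-p_v)e^{-a_v}\big\}\le1,
\]
because each factor is convex in $a_v$ and at most $1$ at both $0$ and $1$. Jensen's inequality gives $\E\max_fW_f\le\log|\calF|$. Applying this to the member of $\calF$ nearest to $\tilde\beta$ yields $\E\sum_{\rm bad}\|\Delta_v\|^2\le cV\rho+cB\log|\calF|/N$, which proves the bound.

For Gaussian data, $N\tilde\sigma_v^2/\sigma^2(s_v)$ is noncentral $\chi^2_{N-J}$ given $X$, and so is stochastically at least a central one. Also $\mu^{-1}\le N\operatorname{tr}\{(X^\top X)^{-1}\}$, and each diagonal entry of $(X^\top X)^{-1}$ is distributed as a constant times $1/\chi^2_{N-J+1}$. Both inverse moments are therefore bounded for large $N$.
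\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
In both parts, $D=J=1$, $\calS=[0,1]$, $s_v=(v-\frac12)/V$ and $\alpha_i=0$.

(a) Let $\beta=0$, and let $x_i\in\{-1,2\}$ have mean zero. The errors are i.i.d.\ copies of $\nu+\zeta$. Here $\zeta=e^{-1/u}/4\in(0,0.1)$ with $u$ uniform on $(0,1)$, and $\nu\in\{-1,2\}$ is independent of $\zeta$ with $\E\nu=-\E\zeta$. Both values of $\nu$ have probability at least $1/4$. The errors have a density, so $\calL$ is almost surely defined. Fix $N\ge2$, and condition on a vector $X$ that contains both values. Such vectors have total probability at least $4/9$. Below, $c_N$ may depend on $N$.

The vector $\epsilon_v$ lies in one of the cubes $a+[0,0.1]^N$, $a\in\{-1,2\}^N$. The line $\R X$ meets their union only at $X$. It also meets the nonnegative orthant only at $0$. By compactness, applied to the cubes with $a\ne X$ and to the nonnegative unit vectors,
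\[
\|\epsilon_v-X\|\le c_N\|(I-H)\epsilon_v\|.
\]
The constant network $1$ thus has $\calL(1)\le c_NV$, and so $\calL(\tilde\beta)\le c_NV$ for large $V$.

Call $v$ special if $\|\epsilon_v-X\|_\infty\le1/V$. Voxels are special independently, each with probability at least $(4\log V)^{-N}$. A special voxel has $\tilde\sigma_v^2\le V^{-2}$, hence $\|\epsilon_v-X\tilde\beta_v\|^2\le c_N/V$, and so $\tilde\beta_v\ge3/4$ for large $V$.

If $\|\tilde\beta\|_V^2<1/32$, then $\tilde\beta_v\le1/4$ at half of the voxels or more. For the nearest $f\in\calF$, the set $\{v:f_v<1/2\}$ then has at least $V/2$ elements, none of them special. By the union bound, this has probability at most
\[
\exp\big\{c\sqrt V\log(NV)-\tfrac12V(4\log V)^{-N}\big\},
\]
which tends to zero as $V\to\infty$. The lower limit of the risk is therefore at least $(4/9)(1/32)=1/72$.

(b) Let $D'=K'=1$. For $\omega\in\{0,1\}^V$, put $\beta=g\circ h$ on $\calS$, where
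\[
g(t)=\min(|t|,1)^P,\qquad h(s)=\Big\{\sum_v\omega_v\Big(\frac1{2V}-|s-s_v|\Big)_+\Big\}^P.
\]
Both functions are bounded by $1$ and are $P$-H\"older with constant $1$, and $\beta_v=\omega_v(2V)^{-P^2}$. Take $N=V^2$ and $M=\lfloor V/\log(V)^2\rfloor$, so that $\log|\calF|=o(V)$.

For fixed $f$ and uniformly random $\omega$, the events $|f_v-\beta_v|\ge(2V)^{-P^2}/2$ are independent, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $V/4$ of them occur with probability at most $e^{-V/8}$. For large $V$, some $\omega$ therefore has $\|f-\beta\|_V\ge(2V)^{-P^2}/4$ for all $f\in\calF$. Every admissible estimator then has squared error at least a constant times $V^{-2P^2}$. The right side of \eqref{eq:original} is $O\{V^{-2P}\log(V)^7\}$, which is of smaller order because $P^2<P$.
\end{proof}

\end{document}
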